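# Exact minimax regret of adaptive label thresholding for online multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai, Tang and Wang proved that their first-order adaptive label thresholding algorithm has regret at most $\sqrt2\,RB\sqrt T$ over $T$ rounds, where $R$ bounds the norm of the instances and $B$ that of the competing classifier. This paper determines the best possible dimension-free bound. For $L\ge2$ labels, the minimax regret is exactly $RB\sqrt{TL/(L-1)}$ when the horizon and the dimension are large enough. It is attained by an algorithm that corrects its threshold after seeing each instance, at an extra cost of $O(L\log L)$ per round. More generally, we determine the minimax regret, to within an additive 1, for every budget on the competitor's cumulative loss. On separable data it is at most $(1+1/L)R^2B^2$, whatever the horizon. We also prove that no learner that fixes its classifier before seeing the instance can improve the constant $\sqrt2$. Finally, leading constants arbitrarily close to the optimal ones are obtained without knowing $R$, $B$, $T$ or the budget.

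## 1. Introduction

A document, an image or a recording usually carries several labels. A multi-label classifier must therefore score the labels and also decide where to cut the resulting ranking. When examples arrive in a stream, both tasks have to be learnt online.

Zhai, Tang and Wang [1] treat them jointly in their adaptive label thresholding (ALT) framework. It couples $L$ linear label predictors with a linear threshold predictor through a weighted hinge loss. Their main theorem states that gradient descent on this loss, called FALT, satisfies

$$\mathrm{Regret}\le\sqrt2\,RB\sqrt T. \tag{1}$$

The bound depends on neither the dimension nor $L$, and it extends to kernels.

The gradient of the loss can have norm $\sqrt2R$, and gradient descent is minimax optimal for general Lipschitz convex losses [2]. Hence (1) cannot be improved using only convexity and the gradient bound. When $L$ is large, the factor $\sqrt2$ is caused by the threshold predictor: with the threshold frozen at zero, the gradient norm is at most $R\sqrt{L/(L-1)}$. We show that this apparent cost of learning the threshold can be removed entirely. The contributions are the following.

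1. A threshold correction step is introduced. The resulting algorithm has regret at most $RB\sqrt{TL/(L-1)}$. It also has a horizon-free bound in terms of the competitor's loss (Theorem 1).
2. A lower bound valid for all learners matches the first bound exactly. For every loss budget, it matches the upper bound to within an additive 1 (Theorem 2).
3. Dependence on the current instance is shown to be necessary. Without it, the constant in (1) is optimal for every $L$ (Theorem 3).
4. A self-tuning, kernelizable version comes arbitrarily close to the optimal leading constants, for all competitors and horizons at once (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the algorithm and the upper and lower bounds. Section 5 gives the extensions and Section 6 concludes. All proofs are in the appendices.

## 2. Related work

**Online learning.** Small-loss bounds replace the horizon by the competitor's cumulative loss $F$. They are classical for the number of mistakes of the Perceptron [3] and for smooth losses [4]. For nonsmooth convex losses, Sakaue [5] recently obtained the optimal rate. In our setting it reads $O\big(RB\sqrt{dL}+(dL)^{1/4}\sqrt{RBF}\big)$, where $d$ is the number of features. That rate is preferable when $dL\ll R^2B^2$. Ours is better when $dL\gg R^2B^2$, and it applies to kernels.

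For linear losses, not knowing $B$ costs the square root of a logarithmic factor [6, 7]. Such a factor also appears in the scale-free bounds for the hinge loss [8, 9].

Several known ideas are used below. Letting the predictor depend on the current instance goes back to online regression [10, 11], and it is known to help in logistic regression [12]. The weighted linear lower bounds on the hinge loss follow the primal-dual view of [13], and the passage from $T$ to $F$ is the Perceptron argument [3]. Orthogonal instances with random labels are a standard source of lower bounds. Rare examples were used against proper learners in [14]. The multiplicative recursion in Appendix E is in the spirit of coin betting [6].

**Multi-label learning.** Separating relevant from irrelevant labels by an artificial label appears in calibrated label ranking [15]. The closest work is [1], whose loss, competitors and assumptions we keep. The new ingredient here is the threshold correction and the inequality it satisfies (Lemma 1).

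## 3. Notation and problem setting

Let $L\ge2$, $[L]=\{1,\dots,L\}$ and $[a]_+=\max\{a,0\}$. Norms are Euclidean for vectors and Frobenius for matrices. Two constants appear throughout:

$$\kappa=\frac{L}{L-1},\qquad \theta=\frac{L+1}{L}.$$

For $Y\subseteq[L]$, write $\bar Y=[L]\setminus Y$. Put $y_i=1$ and $c_i=1/|Y|$ for $i\in Y$. Put $y_i=-1$ and $c_i=1/|\bar Y|$ for $i\in\bar Y$. A vector of margins $s\in\mathbb R^L$ predicts the label set $\{i:s_i>0\}$ and has loss

$$\ell_Y(s)=\sum_{i=1}^L c_i\,[1-y_is_i]_+ .$$

A classifier $W=[w^{(1)},\dots,w^{(L+1)}]\in\mathbb R^{d\times(L+1)}$ has margins $z_i(W,x)=x^\top(w^{(i)}-w^{(L+1)})$. The function $f_t(W)=\ell_{Y_t}(z(W,x_t))$ is the loss of [1].

In round $t$ the learner sees $x_t$, outputs margins $s_t$ and then receives $Y_t$. For a competitor $U\in\mathbb R^{d\times(L+1)}$, define

$$\mathcal L(U)=\sum_t f_t(U),\qquad \mathrm{Regret}(U)=\sum_t\ell_{Y_t}(s_t)-\mathcal L(U).$$

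A learner is *proper* if $s_t=z(W_t,x_t)$ for a matrix $W_t$ chosen before $x_t$ is seen. FALT is proper, and our algorithm is not.

In [1], bound (1) is stated for a minimizer $U_*$ of $\mathcal L$, with $B=\|U_*\|$. Its proof covers every $U$ with $\|U\|\le B$. Our optimality statements refer to this latter form, and our upper bounds apply in particular to $U_*$.

## 4. The proposed approach

### 4.1. The threshold correction step

Suppose that label 1 has margin 0 and all other margins are far below $-1$. If $Y=\{1\}$, FALT moves one label predictor and the threshold by a full step each. This is the case responsible for $\sqrt2$. Lowering the threshold slightly before predicting reduces the loss on this outcome, and it costs $L$ times less than that gain if $Y=\emptyset$. The following rule finds a suitable shift for every configuration of margins.

The input is $z\in\mathbb R^L$ and a scale $\rho>0$. Assume that

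$$\sum_i[-1-z_i]_+\ \ge\ \sum_i[z_i-1]_+ . \tag{2}$$

If (2) fails, apply the rule to $-z$, exchange $Y$ with $\bar Y$, and negate the resulting margins.

**Prediction.** For $\nu\in[0,1]$, define

$$\zeta_i^+(\nu)=[z_i+\rho\nu/2-1]_+,\qquad \zeta_i^-(\nu)=[-1-z_i-\rho\nu/2]_+,$$

$$\tau(\nu)=\min\Big\{\sum_i(1-\lambda_i)\zeta_i^-(\nu)\ :\ \lambda\in[0,1]^L,\ \sum_i\lambda_i\le L\nu\Big\}.$$

Thus $\tau(\nu)$ is the sum of the $\zeta_i^-(\nu)$ after the largest $L\nu$ of them are removed, fractionally if necessary. The function $\tau(\nu)-\sum_i\zeta_i^+(\nu)$ is continuous. It is nonnegative at $0$ by (2), and nonpositive at $1$. From now on, $\nu$ denotes its smallest zero and $\zeta_i^\pm=\zeta_i^\pm(\nu)$. The corrected margins are

$$s_i=\max\{-1,\ \min\{1,\ z_i+\rho\nu/2\}\}. \tag{3}$$

Fix a minimizer $\lambda$ for $\tau(\nu)$ with $\lambda_i=0$ whenever $\zeta_i^-=0$.

**Update weights.** Once $Y$ is known, call label $i$ *satisfied* if $y_is_i=1$.

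- **Rule (a).** Suppose that $Y=\emptyset$, or $Y=[L]$, or each of $Y$ and $\bar Y$ contains a satisfied label. Set $\alpha_i=0$ for satisfied labels and $\alpha_i=c_i$ for the others.
- **Rule (b).** Otherwise, set $\alpha_i=c_i$ on $Y$ and $\alpha_i=(1-\lambda_i)c_i$ on $\bar Y$.

Finally, let $p=\sum_{i\in Y}\alpha_i$ and $q=\sum_{i\in\bar Y}\alpha_i$, and put

$$g=(y_1\alpha_1,\dots,y_L\alpha_L,\ q-p)^\top,\qquad \gamma=\kappa\min\{p,q\}+\theta\,|p-q|. \tag{4}$$

**Lemma 1.** *For all $z$, $\rho$ and $Y$, we have $0\le\alpha_i\le c_i$ and $\ell_Y(s)=\sum_i\alpha_i(1-y_is_i)$. Moreover,*

$$\|g\|^2+\frac2\rho\sum_i\alpha_iy_i(z_i-s_i)\ \le\ \gamma\ \le\ \kappa. \tag{5}$$

Although $\|g\|^2$ can still equal 2, the correction pays for the excess over $\kappa$. A single vector $s$ does so for all $2^L$ label sets.

### 4.2. Corrected ALT algorithm (CALT)

> **Algorithm 1: Corrected ALT (CALT)**
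>
> Set $S_0=0\in\mathbb R^{d\times(L+1)}$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$. Choose a step size $\eta_t>0$ and a positive number $R_t\ge\|x_t\|$.
> 2. Let $W_t=\eta_tS_{t-1}$ and $z_t=z(W_t,x_t)$.
> 3. Output $s_t$, computed from $z_t$ by (3) with $\rho=\eta_tR_t^2$.
> 4. Receive $Y_t$ and compute $g_t,\gamma_t$ by (4).
> 5. Set $S_t=S_{t-1}+x_tg_t^\top$.

The function defining $\nu$ is nonincreasing and piecewise quadratic with $O(L)$ breakpoints. Sorting and a binary search over the breakpoints locate its smallest zero, so a round takes $O(dL+L\log L)$ operations. The predicted label set is that of the ALT rule with a shifted threshold.

To state the regret bound, define

$$\Gamma_T(m)=\min\{\theta m,\ \ (2\theta-\kappa)T+(\kappa-\theta)m,\ \ \kappa T\},\qquad m\ge0 .$$

This concave function interpolates linearly between $(0,0)$, $(T,\theta T)$ and $(2T,\kappa T)$, and is constant afterwards. Given $R,B>0$ and a loss budget $F\ge0$, put $b=RB$. Let $\sigma$ be the positive solution of

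$$\sigma^2=\Gamma_T(F+b\sigma). \tag{6}$$

It exists and is unique because $\Gamma_T(F+b\sigma)/\sigma$ is positive, continuous and nonincreasing in $\sigma$. Let $a_0+a_1m$ be one of the three affine functions that attains the minimum at $m=F+b\sigma$.

**Theorem 1.** *Consider any sequence of at most $T$ examples with $\|x_t\|\le R$. Run CALT with $R_t=R$ and $\eta_t=2b/\big(R^2(2\sigma-a_1b)\big)$. Then every $U$ with $\|U\|\le B$ and $\mathcal L(U)\le F$ satisfies*

$$\mathrm{Regret}(U)\ \le\ b\sigma\ \le\ \min\Big\{b\sqrt{\kappa T},\ \ \frac{\theta b^2}2+b\sqrt{\theta F+\frac{\theta^2b^2}4}\Big\}. \tag{7}$$

*In particular, with $\eta_t=B/(R\sqrt{\kappa T})$, every $U$ with $\|U\|\le B$ satisfies*

$$\mathrm{Regret}(U)\le\sqrt{\frac{L}{L-1}}\;RB\sqrt T. \tag{8}$$

**Remark 1.** Bound (8) uses the same tuning information as (1) and is strictly smaller for all $L\ge3$. The second bound in (7) has no dependence on $T$, so its advantage over (1) is unbounded when $F=o(T)$. For $F=0$ it equals $(1+1/L)R^2B^2$.

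**Remark 2.** FALT corresponds to $s=z$ and $\alpha_i=c_i\mathbb 1[y_iz_i<1]$. For these choices $\|g\|^2\le p+q+|p-q|$, so Lemma 1 holds with both $\kappa$ and $\theta$ replaced by 2. The proof of Theorem 1 then shows that FALT itself, suitably tuned, has regret at most $\min\{b\sqrt{2T},\ b^2+b\sqrt{2F+b^2}\}$.

### 4.3. Optimality of CALT

We next show that the value $b\sigma$ cannot be improved, whatever the budget.

**Theorem 2.** *Suppose $\theta b^2\le T\le d$. For every learner, possibly randomized and not necessarily proper, there exist a sequence of at most $T$ examples with $\|x_t\|\le R$ and a competitor $U$ with $\|U\|\le B$ and $\mathcal L(U)\le F$ such that*

$$\mathbb E\,\mathrm{Regret}(U)>b\sigma-1 .$$

*If $F+b\sigma$ is an integer or is at least $2T$, they can be chosen so that $\mathbb E\,\mathrm{Regret}(U)\ge b\sigma$.*

**Remark 3.** Taking $F=2T$ shows that (8) is the exact minimax regret. In this case the competitor in the proof has threshold predictor zero. Competing with all adaptive thresholds is therefore exactly as hard as competing with the fixed threshold zero.

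The next result shows that these guarantees require a dependence on the current instance.

**Theorem 3.** *Suppose $b>4L$ and $2b^2\le T<d$. For every proper learner, possibly randomized, there exist $T$ examples with $\|x_t\|\le R$ and a competitor $U$ with $\|U\|\le B$ and $\mathcal L(U)\le T$ such that*

$$\mathbb E\,\mathrm{Regret}(U)\ \ge\ \sqrt2\,b\sqrt T\cdot\frac{\sqrt{(1-4L/b)(1-1/b)}}{1+L/\sqrt b}.$$

**Remark 4.** For fixed $L$, the last factor tends to 1 as $b\to\infty$. Applying Theorem 3 also with $T=\lfloor F\rfloor$, we obtain the optimal constants in dimension-free bounds:

| Leading term | Proper learners | All learners |
|---|---|---|
| $RB\sqrt T$ | $\sqrt2$ | $\sqrt{L/(L-1)}$ |
| $RB\sqrt F$, as $F\to\infty$ with unrestricted horizon | $\sqrt2$ | $\sqrt{(L+1)/L}$ |

## 5. Extension of CALT to unknown parameters and nonlinear tasks

Like (1), Theorem 1 tunes the step size using quantities that are rarely known. Since Lemma 1 holds for every $\rho$, the step size can instead be computed online. Fix $\delta\in(0,1)$ and let $\Lambda=2+\ln(1/\delta)$. Set

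$$R_t=\max_{j\le t}\|x_j\|,\qquad N_t=\Lambda+\sum_{j\le t}\gamma_j,\qquad \eta_t=\frac{8\sqrt{N_{t-1}/\Lambda}}{R_t^2N_{t-1}/(1-\delta)-\|S_{t-1}\|^2}. \tag{9}$$

Initial rounds with $x_t=0$ are answered with $s_t=0$ and skipped, since they contribute no regret.

**Theorem 4.** *On every sequence of examples, the denominators in (9) are positive. For all $T$ and all $U$ simultaneously, with $b_\delta=R_T\|U\|/\sqrt{1-\delta}$, CALT with (9) satisfies*

$$\mathrm{Regret}(U)\le\big(b_\delta+6\sqrt\Lambda\big)\,\min\Big\{\sqrt{\kappa T+\Lambda},\ \ \sqrt{\theta\mathcal L(U)+\Lambda}+\theta b_\delta\Big\}.$$

**Remark 5.** If $L\ge3$ and $\delta<1/4$, then $\kappa/(1-\delta)<2$. For large $R_T\|U\|$ and $T$, this untuned learner thus has a better dimension-free guarantee than any proper learner, even one that knows $R$, $B$ and $T$. In exchange, its regret against $U=0$ is only bounded by order $\sqrt T$.

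CALT uses the instances only through inner products. For a Mercer kernel $\mathcal K$, the $L+1$ uncorrected scores are $\eta_t\sum_{j<t}\mathcal K(x_j,x_t)g_j$, and

$$\|S_t\|^2=\|S_{t-1}\|^2+2\sum_{j<t}\mathcal K(x_j,x_t)g_j^\top g_t+\mathcal K(x_t,x_t)\|g_t\|^2 .$$

The proofs of Theorems 1 and 4 hold unchanged in the associated Hilbert space.

## 6. Conclusion

We have determined the dimension-free minimax regret of adaptive label thresholding. The value is exact as a function of the horizon, and accurate to within an additive 1 when a loss budget is added. A correction computed from the current instance removes the whole cost of learning the threshold, which no proper learner can do.

The study is theoretical and reports no experiments. The lower bounds use $d\ge T$, so the exact value in low dimension remains open. We also do not claim that the dependence on $\delta$ in Theorem 4 is optimal.

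## Appendix A. Proof of Lemma 1

The claims are invariant under $(z,s,Y)\mapsto(-z,-s,\bar Y)$, so we assume (2).

Both rules give $0\le\alpha_i\le c_i$, and $\alpha_i<c_i$ only for satisfied labels. For rule (b) this holds because $\lambda_i>0$ implies $s_i=-1$. The identity for $\ell_Y(s)$ follows. Also $\gamma\le\kappa\max\{p,q\}\le\kappa$.

Let $I=\{i:s_i=-1\}$. We use two properties of $\nu$:

$$\sum_i\zeta_i^+=\sum_i(1-\lambda_i)\zeta_i^-\le\sum_i\zeta_i^-,\qquad\qquad L\nu\le|I|. \tag{10}$$

The first follows from the definition of $\nu$. For the second, suppose $L\nu>|I|$. For $\nu'$ slightly below $\nu$, the vector $\zeta^-(\nu')$ is supported on $I$ and $L\nu'\ge|I|$. Hence $\tau(\nu')=0$. By continuity, $\tau-\sum_i\zeta_i^+$ has a zero in $[0,\nu']$, which contradicts the minimality of $\nu$.

Since $z_i-s_i=-\rho\nu/2+\zeta_i^+-\zeta_i^-$, the left side of (5) equals $J+2E/\rho$, where

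$$J=\sum_i\alpha_i^2+(p-q)^2-\nu(p-q),\qquad E=\sum_i\alpha_iy_i(\zeta_i^+-\zeta_i^-).$$

We prove that $E\le0$ and $J\le\gamma$. Write $k=|Y|$ and $l=|\bar Y|$.

**The sign of $E$.** Under rule (a), only unsatisfied labels contribute, and each of them has $y_i(\zeta_i^+-\zeta_i^-)\le0$. Under rule (b), $\lambda_i\zeta_i^+=0$ for every $i$, so

$$E=\frac1k\sum_{i\in Y}(\zeta_i^+-\zeta_i^-)+\frac1l\sum_{i\in\bar Y}\big((1-\lambda_i)\zeta_i^--\zeta_i^+\big).$$

If $Y$ has no satisfied label, then $\zeta^+$ vanishes on $Y$, and (10) gives

$$E\le\frac1l\sum_{i\in[L]}\big((1-\lambda_i)\zeta_i^--\zeta_i^+\big)=0.$$

Otherwise $\bar Y$ has no satisfied label. Then $\zeta^-$ vanishes on $\bar Y$, and (10) gives $E\le\frac1k\sum_{i\in[L]}(\zeta_i^+-\zeta_i^-)\le0$.

**The bound on $J$.** When $k,l\ge1$, we have $\sum_i\alpha_i^2\le p/k+q/l$ and $1/k+1/l=L/(kl)\le\kappa$. There are five cases.

1. *$Y=[L]$.* Here $q=0$ and $J\le p/L+p^2\le\theta p=\gamma$.

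2. *$Y=\emptyset$.* Here $p=0$ and $|I|=L(1-q)$, so $\nu\le1-q$. Thus $J\le q/L+q^2+q(1-q)=\theta q=\gamma$.

3. *Rule (a) with $k,l\ge1$ and $p\ge q$.* Since $Y$ contains a satisfied label, $p\le1-1/k$. Hence
$$J\le q\Big(\frac1k+\frac1l\Big)+(p-q)\Big(\frac1k+p-q\Big)\le\kappa q+(p-q)\le\gamma .$$

4. *Rule (a) with $k,l\ge1$ and $p<q$.* The labels in $I\cap Y$ are unsatisfied and those in $I\cap\bar Y$ are satisfied. So $|I|\le kp+l(1-q)$. Since $\bar Y$ contains a satisfied label, $1-q\ge1/l$. By (10),
$$\nu\le p+\Big(1-\frac kL\Big)(1-q)\le p+1-q-\frac{k}{lL}.$$
Therefore $\frac1l+q-p+\nu\le1+\frac1l-\frac k{lL}=\theta$, and
$$J\le p\Big(\frac1k+\frac1l\Big)+(q-p)\Big(\frac1l+q-p+\nu\Big)\le\gamma .$$

5. *Rule (b).* Here $p=1$ and $l(1-q)=\sum_{i\in\bar Y}\lambda_i\le L\nu$. Hence $1-q-\nu\le(1-q)k/L\le k/L$. Moreover, $\theta-\frac1k-\frac kL=(k-1)\big(\frac1k-\frac1L\big)\ge0$. Thus
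$$J\le q\Big(\frac1k+\frac1l\Big)+(1-q)\Big(\frac1k+1-q-\nu\Big)\le\kappa q+\theta(1-q)=\gamma .\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

We first record facts that hold for every choice of $\eta_t$ and $R_t$. Let $S$ be the final value of $S_t$, and put

$$m_t=p_t+q_t,\qquad r_t=\sum_i\alpha_{t,i}\,y_{t,i}\,s_{t,i}.$$

For every matrix $W$, we have $\langle W,x_tg_t^\top\rangle=\sum_i\alpha_{t,i}y_{t,i}z_i(W,x_t)$. Lemma 1 therefore gives $\ell_{Y_t}(s_t)=m_t-r_t$ and $f_t(U)\ge m_t-\langle U,x_tg_t^\top\rangle$. Summing over $t$,

$$\mathrm{Regret}(U)\le\|U\|\|S\|-\sum_tr_t,\qquad \sum_tm_t\le\mathcal L(U)+\|U\|\|S\|. \tag{11}$$

Inequality (5) with $\rho=\eta_tR_t^2$ gives

$$\|S_t\|^2-\|S_{t-1}\|^2=\frac2{\eta_t}\sum_i\alpha_{t,i}y_{t,i}z_{t,i}+\|x_t\|^2\|g_t\|^2\le\frac{2r_t}{\eta_t}+R_t^2\gamma_t. \tag{12}$$

Finally, $\gamma_t=(2\theta-\kappa)\max\{p_t,q_t\}+(\kappa-\theta)m_t$, and both coefficients are nonnegative. Using $\max\{p_t,q_t\}\le\min\{1,m_t\}$ and $\gamma_t\le\kappa$, we get

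$$\sum_t\gamma_t\le\Gamma_T\Big(\sum_tm_t\Big). \tag{13}$$

Now take the parameters of the theorem. By (6), $\sigma^2=a_0+a_1F+a_1b\sigma$ with $a_0,a_1\ge0$. Hence $\sigma\ge a_1b$, and $\rho=2b/(2\sigma-a_1b)$ is positive.

Put $X=\|S\|/R$. Summing (12) gives $\sum_tr_t\ge\frac\rho2\big(X^2-\sum_t\gamma_t\big)$. By (11) and (13), $\sum_t\gamma_t\le a_0+a_1(F+bX)$. Consequently,

$$\mathrm{Regret}(U)\le bX+\frac\rho2\big(a_0+a_1F+a_1bX-X^2\big)=b\sigma-\frac\rho2(X-\sigma)^2\le b\sigma .$$

The second inequality in (7) follows from $\sigma^2\le\kappa T$ and $\sigma^2\le\theta(F+b\sigma)$.

For (8), take $F=2T$. Then $a_1=0$ and $\sigma=\sqrt{\kappa T}$, and the argument does not use the condition $\mathcal L(U)\le F$. $\blacksquare$

## Appendix C. Proof of Theorem 2

Let $m_*=F+b\sigma$ and $n=\min\{\lfloor m_*\rfloor,2T\}$. If $n=0$, then $b\sigma<1$ and the empty sequence suffices. Otherwise put $n_2=[n-T]_+$ and $n_1=n-2n_2\ge0$. Then

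$$n_1+n_2\le T,\qquad \theta n_1+\kappa n_2=\Gamma_T(n).$$

Take $x_t=Re_t$, where the $e_t$ are orthonormal, and draw the label sets independently as follows.

- In $n_1$ rounds, $Y_t$ is $\emptyset$ or $[L]$ with equal probability.
- In $n_2$ rounds, $Y_t$ is a uniformly random singleton.

For any $s\in\mathbb R^L$, the expected loss in a singleton round is $\frac1L\sum_i([1-s_i]_++[1+s_i]_+)\ge2$. In a round of the first kind it is half of this expression. So the learner's expected cumulative loss is at least $n$.

Let $g_t$ be given by (4) with $\alpha_i=c_i$ for all $i$. In rounds of the first kind, $g_t=\pm(1/L,\dots,1/L,-1)^\top$ and $\|g_t\|^2=\theta$. In singleton rounds, the last coordinate of $g_t$ is zero and $\|g_t\|^2=\kappa$. Define

$$U=\frac\beta R\sum_te_tg_t^\top,\qquad \beta=\min\Big\{\frac b{\sqrt{\Gamma_T(n)}},\ \frac1\theta\Big\}.$$

Then $\|U\|\le B$, and $y_{t,i}z_i(U,x_t)\le\beta\theta\le1$ for all $t$ and $i$. Every hinge is therefore in its linear part, and $\mathcal L(U)=n-\beta\Gamma_T(n)$ for every outcome. The expected regret is at least $\beta\Gamma_T(n)$. Two cases remain.

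1. *$\beta<b/\sqrt{\Gamma_T(n)}$.* Then $\beta=1/\theta$ and $\Gamma_T(n)<\theta^2b^2\le\theta T$. So $n<T$ and $\Gamma_T(n)=\theta n$. Thus $\mathcal L(U)=0$, and the expected regret is at least $n=\lfloor m_*\rfloor$. Both claims follow from $m_*\ge b\sigma$.

2. *$\beta=b/\sqrt{\Gamma_T(n)}$.* Concavity of $\sqrt{\Gamma_T}$ gives $\sqrt{\Gamma_T(n)}\ge n\sigma/m_*$. Hence $\mathcal L(U)\le\frac n{m_*}(m_*-b\sigma)\le F$. If $m_*$ is an integer or $m_*\ge2T$, then $\Gamma_T(n)=\sigma^2$ and the expected regret is at least $b\sigma$. Otherwise it is at least $b\sigma-(m_*-n)b\sigma/m_*>b\sigma-1$.

Some realization of the label sets attains at least the average, which proves the theorem. $\blacksquare$

## Appendix D. Proof of Theorem 3

By rescaling, assume $R=1$. Let $e_0,\dots,e_T$ be orthonormal, and let $\xi_1,\dots,\xi_T$ be independent uniform signs. Put

$$h=\sqrt b,\qquad \omega=\sqrt{1-1/b},\qquad \pi=\frac h{h+L},\qquad \beta=\sqrt{\frac{b^2-4Lb}{2T}}\le\frac12 .$$

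Independently in each round, choose

$$(x_t,Y_t)=\begin{cases}(e_0/h+\omega\xi_te_t,\ \{1\})&\text{with probability }\pi,\\ (e_0,\ \emptyset)&\text{with probability }1-\pi.\end{cases}$$

All instances have norm 1. For a proper learner, $W_t$ is independent of the randomness of round $t$. Write $w=e_0^\top(w_t^{(1)}-w_t^{(L+1)})$. Keeping only the term of label 1 and using $[a]_+\ge a$, we get

$$\mathbb E[f_t(W_t)\mid W_t]\ge\pi\Big(1-\frac wh\Big)+\frac{1-\pi}L(1+w)=\pi+\frac{1-\pi}L,$$

because $\pi/h=(1-\pi)/L$.

Define $U$ by $u^{(1)}=-u^{(L+1)}=\beta\sum_t\xi_te_t$ and $u^{(j)}=-2he_0$ for $2\le j\le L$. Then $\|U\|^2=2\beta^2T+4b(L-1)\le b^2$.

Labels $2,\dots,L$ have margin $-2+\beta\omega$ or $-2h$, so they incur no loss. Label 1 has margin $2\beta\omega\le1$ in rounds of the first kind and margin 0 in the others. Thus $0\le f_t(U)\le1$ and

$$\mathbb Ef_t(U)=\pi(1-2\beta\omega)+\frac{1-\pi}L .$$

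The expected regret is at least $2\beta\omega\pi T$, which equals the stated bound. Some realization attains at least this average. $\blacksquare$

## Appendix E. Proof of Theorem 4

We use the notation of Appendix B. Since $s_t\in[-1,1]^L$, we have $|r_t|\le2\max\{p_t,q_t\}\le2$. Since $\gamma_t\ge\max\{p_t,q_t\}$, we also have $r_t^2\le4\gamma_t$. Define $D_0=1$ and

$$D_t=1-\frac{(1-\delta)\|S_t\|^2}{R_t^2N_t}\le1,\qquad v_t=\frac{r_t}4\sqrt{\frac{\Lambda}{N_{t-1}}}\in\Big[-\frac12,\frac12\Big].$$

We first show by induction that $D_t>0$. Let $H_t$ be the denominator of $\eta_t$ in (9). If $D_{t-1}>0$, the monotonicity of $R_t$ gives

$$H_t\ge \frac{R_t^2N_{t-1}D_{t-1}}{1-\delta}>0.$$

As $2r_t/\eta_t=v_tH_t$, inequality (12) yields

$$N_tD_t\ge\frac{(1-\delta)H_t}{R_t^2}(1-v_t)+\delta\gamma_t\ge N_{t-1}D_{t-1}(1-v_t)+\delta\gamma_t>0. \tag{14}$$

So the algorithm is well defined, and $\|U\|\|S_T\|\le b_\delta\sqrt{N_T}$.

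Next we bound $-\sum_tr_t$. Rearranging (14) gives

$$\frac{D_{t-1}}{D_t}(1-v_t)\le1+\frac{\gamma_t}{N_{t-1}}\Big(1-\frac\delta{D_t}\Big).$$

We have $\ln(1+a)\le a$ for $a>-1$, and $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$. Hence

$$\ln\frac{D_{t-1}}{D_t}\le\frac{\gamma_t}{N_{t-1}}\Big(1-\frac\delta{D_t}\Big)+v_t+v_t^2 .$$

Let $\Phi_t=4\sqrt{N_t/\Lambda}\,\ln(1/D_t)\ge0$. Since $\sqrt{N_t}-\sqrt{N_{t-1}}\le\gamma_t/(2\sqrt{N_{t-1}})$,

$$\Phi_t-\Phi_{t-1}\le4\sqrt{\frac{N_{t-1}}\Lambda}\left[\frac{\gamma_t}{N_{t-1}}\Big(\frac12\ln\frac1{D_t}+1-\frac\delta{D_t}\Big)+v_t+v_t^2\right].$$

The maximum of $\frac12\ln a+1-\delta a$ over $a>0$ is $\frac12\big(1+\ln\frac1{2\delta}\big)\le\Lambda/2$. Together with $r_t^2\le4\gamma_t$, this gives

$$\Phi_t-\Phi_{t-1}\le r_t+\frac{3\sqrt\Lambda\,\gamma_t}{\sqrt{N_{t-1}}}.$$

Because $\gamma_t\le2\le\Lambda$, we have $N_{t-1}\ge\sum_{j\le t}\gamma_j$. Therefore $\sum_t\gamma_t/\sqrt{N_{t-1}}\le2\sqrt{N_T}$. Summing over $t$, with $\Phi_0=0\le\Phi_T$, gives $-\sum_tr_t\le6\sqrt{\Lambda N_T}$. By (11),

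$$\mathrm{Regret}(U)\le(b_\delta+6\sqrt\Lambda)\sqrt{N_T}.$$

Finally, (11) and (13) give both $N_T\le\Lambda+\kappa T$ and $N_T\le\Lambda+\theta\mathcal L(U)+\theta b_\delta\sqrt{N_T}$. The latter implies $\sqrt{N_T}\le\sqrt{\Lambda+\theta\mathcal L(U)}+\theta b_\delta$. $\blacksquare$

## References

[1] T. Zhai, H. Tang, H. Wang, Adaptive label thresholding methods for online multi-label classification, arXiv:2112.02301 (2021).

[2] J. Abernethy, P. L. Bartlett, A. Rakhlin, A. Tewari, Optimal strategies and minimax lower bounds for online convex games, in: COLT, 2008.

[3] S. Shalev-Shwartz, Online learning and online convex optimization, Found. Trends Mach. Learn. 4 (2) (2012) 107–194.

[4] N. Srebro, K. Sridharan, A. Tewari, Smoothness, low noise and fast rates, in: NIPS, 2010.

[5] S. Sakaue, Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization, arXiv:2611.27572 (2026).

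[6] F. Orabona, D. Pál, Coin betting and parameter-free online learning, in: NIPS, 2016.

[7] Z. Zhang, A. Cutkosky, I. Paschalidis, PDE-based optimal strategy for unconstrained online learning, in: ICML, 2022.

[8] Z. Mhammedi, W. M. Koolen, Lipschitz and comparator-norm adaptivity in online learning, in: COLT, 2020.

[9] J. J. Mayo, H. Hadiji, T. van Erven, Scale-free unconstrained online learning for curved losses, in: COLT, 2022.

[10] V. Vovk, Competitive on-line statistics, Int. Stat. Rev. 69 (2001) 213–248.

[11] K. S. Azoury, M. K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

[12] D. J. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan, Logistic regression: the importance of being improper, in: COLT, 2018.

[13] S. Shalev-Shwartz, Y. Singer, A primal-dual perspective of online learning algorithms, Mach. Learn. 69 (2007) 115–142.

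[14] E. Hazan, T. Koren, K. Y. Levy, Logistic regression: tight bounds for stochastic and online optimization, in: COLT, 2014.

[15] J. Fürnkranz, E. Hüllermeier, E. Loza Mencía, K. Brinker, Multilabel classification via calibrated label ranking, Mach. Learn. 73 (2008) 133–153.
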